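# Approximation Thresholds for Social Welfare in a Competitive Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In competitive welfare maximization (CWelMax), a host seeds $m$ competing items in a network of $n$ users, aiming to maximize the total utility of the resulting adoptions. Banerjee, Chen and Lakshmanan gave approximation ratios of essentially $(1-1/e)/R$, where $R=u_{\max}/u_{\min}$ is the utility ratio, and $(1-1/e)/m$ when no item has been seeded beforehand. Using instances with a prior allocation, they ruled out constant ratios.

We improve both the algorithms and the hardness. Without a prior allocation, we obtain ratio $0.399/(1+\ln\Delta)$ for all monotone submodular valuations, given value and demand queries to the expected utilities of bundles. Here $\Delta\le\min\{R,n\}$, and $\Delta\le m$ when budgets are equal. Improving any of these three logarithmic bounds by more than a constant factor is NP-hard, even under noiseless pure competition. For fixed $m$ and unrestricted budgets, we show that $(1-1/e)/m$ is the exact threshold. With a prior allocation, the exact threshold is $1/R$ for every fixed $R\ge 8$.

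## 1. Introduction

Influence maximization (IM), introduced by Kempe, Kleinberg and Tardos [11], asks for a few seed users from whom an item will spread widely. A platform that promotes many items also cares about which items its users end up with. The utility-driven independent cascade (UIC) model [2] captures this. Users hear about items from their neighbors and adopt the best bundle available to them, and the platform maximizes the sum of their utilities.

Banerjee, Chen and Lakshmanan [3] studied this objective for competing items, under the name CWelMax. The difficulty is blocking: a poor item that arrives early can keep a better one out. Let $u_{\min}$ be the least expected utility obtainable from one item, $u_{\max}$ the expected utility obtainable from all items, and $R=u_{\max}/u_{\min}$. Their algorithm SeqGRD has ratio $(1-1/e-\epsilon)/R$. Their algorithm MaxGRD has ratio $(1-1/e-\epsilon)/m$ for *fresh campaigns*, in which no item has a prior allocation. They also proved that no constant ratio is achievable in general unless P = NP.

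These results leave two questions. First, must the loss be linear in $R$ or $m$? For SeqGRD it can be linear in $R$. Take $\sqrt m$ large disjoint stars of equal size, unit budgets, and utility $\min\{|I|,\sqrt m\}$ for a bundle $I$. Then $R=\sqrt m$, and both algorithms obtain only an $O(1/R)$ fraction of the optimum. Second, how hard are fresh campaigns? The reduction in [3] relies on three items whose seeds are fixed, so it does not exclude a constant ratio for them.

We answer both questions. The table omits arbitrarily small $\epsilon$ terms, and $C$ is an absolute constant.

| Setting | Ratio in [3] | Our ratio | NP-hard above |
|---|---|---|---|
| Fresh, utility ratio at most $R$ | $(1-1/e)/R$ | $0.399/(1+\ln R)$ | $1/(1+\ln R)$ |
| Fresh, $n$ users | none | $0.399/(1+\ln n)$ | $C/\ln n$ |
| Fresh, $m$ items, equal budgets | $(1-1/e)/m$ | $0.399/(1+\ln m)$ | $C/\ln m$ |
| Fresh, $m$ items, any budgets | $(1-1/e)/m$ | MaxGRD is optimal | $(1-1/e)/m$ |
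| Prior allocation, $R\ge8$ | $(1-1/e)/R$ | $1/R$ | $1/R$ |

Our contributions are the following.

- We prove the four hardness bounds for fresh campaigns with one construction, which uses pure competition and no noise (Theorem 1).
- With a prior allocation, we prove that ratios $1/R+\epsilon$ and $n^{-1+\epsilon}$ are NP-hard already for four items (Theorem 2).
- We give an algorithm, PackGRD, that attains the new ratios in the table (Theorem 3 and Corollary 1). It allows submodular valuations and noise, and it needs the value and demand queries described in §3. The constant $0.399$ rises toward $1-1/e$ as the smallest budget grows.

§2 reviews earlier work and §3 fixes the model. The hardness results are in §4 and the algorithm is in §5. §6 lists open problems.

## 2. Background & Related Work

**Single-item IM.** In the independent cascade model, the expected number $\sigma(S)$ of users reached from a seed set $S$ is a weighted coverage function [11]. Greedy selection achieves $1-1/e$ of the best coverage under a cardinality constraint [14]. Feige [8] showed that this is optimal, and we reuse his partition systems.

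**Several competing items.** Borodin et al. [4] study the allocation of seeds to competitors when welfare is monotone and submodular. Lakhotia and Kempe [12] coordinate campaigns that compete for seeds but do not block one another. Welfare in CWelMax is neither monotone nor submodular [3], so these approaches do not apply directly. Tong, Wang and Dong [16] prove strong inapproximability, under the Exponential Time Hypothesis, for spreading one new cascade among fixed ones with node-specific activation rules. In our fresh instances all users have the same preferences and the host chooses every seed.

**Social welfare.** For complementary items, UIC admits a $(1-1/e-\epsilon)$-approximation [2]. For competing items we know of no improvement on [3]. Our algorithm uses the configuration LP and its rounding from combinatorial auctions [7, 9], with the Poisson constant familiar from [17]. The final integration in its analysis is the standard equal-revenue argument from pricing. The new step is Lemma 5, which compares an arbitrary allocation with prefixes of a single greedy order.

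**Logarithmic hardness.** Constructions with geometrically growing levels, of which only a few can be served in the NO case, were used for unique coverage by Demaine et al. [5] and by Guruswami and Lee [10]. We follow that outline. Here the conflict between levels comes from arrival times.

## 3. UIC Model under Competition

**Diffusion.** The network is a directed graph on a set $V$ of $n$ nodes, with a probability on each edge. There is a set $\mathbf I$ of $m$ items. A bundle $I$ has utility
$$\mathcal U(I)=\mathcal V(I)-\mathcal P(I)+\mathcal N(I).$$
The valuation $\mathcal V$ is monotone and submodular, with $\mathcal V(\emptyset)=0$. The price $\mathcal P$ and the zero-mean noise $\mathcal N$ are additive. The noise is drawn once for all users, and $\mathcal U$ is submodular for every outcome.

An *edge world* declares each edge live with its probability, independently of the other edges and of the noise. An *allocation* $\mathcal S$ is a set of node–item pairs. At time 1, each node learns of the items allocated to it. Whenever a node learns of items, it extends its adopted bundle, initially empty, to a superset of maximum utility among the items it knows. Its live out-neighbors learn of the adopted items one step later. Ties may be broken by any fixed rule. The welfare $\rho(\mathcal S)$ is the expected total utility of the final bundles. Competition is *pure* if no node ever adopts two items.

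**Problem 1 (CWelMax [3]).** The items outside a set $I_2\subseteq\mathbf I$ have a prior allocation $\mathcal S^P$, with seed set $S^P$. Each $i\in I_2$ has an integer budget $1\le b_i\le n$. Find an allocation $\mathcal S$ of $I_2$ that gives each $i$ to at most $b_i$ nodes and maximizes $\rho(\mathcal S\cup\mathcal S^P)$.

We write OPT for the maximum. The instance is *fresh* if $I_2=\mathbf I$.

**Parameters.** Define the monotone function
$$g(I)=\mathbb E\Big[\max_{T\subseteq I}\mathcal U(T)\Big].$$
Then $u_{\min}=\min_i g(\{i\})$ and $u_{\max}=g(\mathbf I)$. We set $R=\infty$ if $u_{\min}=0$. Let
$$B=\sum_{i\in I_2}b_i,\qquad b_{\min}=\min_{i\in I_2}b_i,\qquad \Delta=\min\{R,\;B/b_{\min},\;n\}.$$

**Access to utilities.** Our algorithm uses *value queries*, which return $g(I)$, and *demand queries*, which maximize $g(I)-\sum_{i\in I}p_i$ for given $p_i\ge0$. A table of $g$ answers both. Without noise, both reduce to finding a best bundle at modified prices, the kind of choice that users make in the model. With noise, we take the expectations defining $g$ as available. In all our hard instances the table of $g$ has polynomial size.

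## 4. Properties of UIC

All reductions in this section produce a gap in OPT, on instances whose welfare can be estimated by simulation. They therefore also exclude randomized algorithms unless NP ⊆ BPP.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\epsilon>0$, each of the following ratios is NP-hard to achieve. This holds on fresh instances with pure competition, no noise and an acyclic network.*

*(a) $(1-1/e)/m+\epsilon$, for every fixed number $m$ of items.*

*(b) $1/(1+\ln R_0)+\epsilon$ on instances with $R\le R_0$, for every fixed $R_0>1$.*

*(c) $C/\ln n$.*

*(d) $C/\ln m$ with equal budgets, for every sufficiently large fixed $m$.*

The network will have $L$ levels. Later levels have larger audiences and are meant for worse items with larger budgets. Their seeds can also reach earlier audiences and block the better items there. Seeds that encode a satisfying labeling of a Label Cover instance share their routes to those audiences, so they block little. If no good labeling exists, serving a level forces substantial blocking.

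### 4.1 A gadget in which coverage forces blocking

A Label Cover instance has vertex sets $X,Y$, label sets $\Sigma_X,\Sigma_Y$, and a multiset of constraints. A constraint $c$ has endpoints $x_c\in X$, $y_c\in Y$ and a map $\pi_c:\Sigma_X\to\Sigma_Y$. It is satisfied if $\pi_c$ sends the label of $x_c$ to that of $y_c$. The *value* is the largest fraction of constraints satisfied by a labeling. Distinguishing value 1 (YES) from value at most $s$ (NO) is NP-hard in both of the following settings.

- **(L1)** $s>0$ is any constant, and the label sets have constant size [1, 15].
- **(L2)** $s=(\log\nu)^{-t}$ for any constant $t$, where $\nu$ is the instance size and the label sets have size at most $\nu$ ([6, Corollary 1.4], building on [13]).

The formulation in [6] allows weights and partial maps. Removing these costs a polynomial increase in size and a constant factor in $s$. With $K$ constraints, repeat one of normalized weight $w$ exactly $\lfloor2Kw\rfloor$ times. Then replace each $x$ by $\lceil1/s\rceil$ copies, and send the undefined arguments of each $\pi_c$ to a new label reserved for $c$.

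**Normalization.** Fix a positive integer $\Lambda$. Replace each vertex $v$ by $\Lambda\deg(v)$ copies. Replace each constraint $c$ by the same constraint on every pair of copies of its endpoints, with weight $1/(\Lambda\deg(x_c)\deg(y_c))$. The weighted value is unchanged, as one sees by choosing a random copy of each vertex. Now $|X|=|Y|=:N$, the weights at each vertex sum to 1, and the weights between any two vertices sum to at most $1/\Lambda$.

**Nodes.** The gadget has *choice nodes* $X\times\Sigma_X$ and *relays* $Y\times\Sigma_Y$. The edge from $(x,a)$ to $(y,a')$ has probability $\Lambda$ times the total weight of the constraints $c$ between $x$ and $y$ with $\pi_c(a)=a'$. Each probability is at most 1, and those leaving a choice node sum to $\Lambda$. For a set $S$ of choice nodes, let
$$\operatorname{load}(S)=\frac{\mathbb E[\text{number of relays reached from }S]}{\Lambda N}.$$

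**Elements.** Fix a positive integer $r$. An *element* is a tuple $\omega=(y,c_1,\dots,c_r,z)$, where the $c_i$ are constraints at $y$ and $z:\Sigma_Y\to\{1,\dots,r\}$. The distribution $\mu$ on elements picks $y$ uniformly, the $c_i$ independently by weight, and $z$ uniformly. Each $x_{c_i}$ is then uniform on $X$.

A choice node $(x,a)$ *covers* $\omega$ if $x_{c_i}=x$ and $z(\pi_{c_i}(a))=i$ for some $i$. Let $\operatorname{cov}(S)$ be the measure of the elements covered by $S$. A single choice node covers measure at most $1/N$.

**Lemma 1.**

*(i) In the YES case, some $S$ has $|S|=N$, $\operatorname{cov}(S)=1$ and $\operatorname{load}(S)\le1/\Lambda$.*

*(ii) In the NO case, every $S$ has $\operatorname{cov}(S)\le r(\operatorname{load}(S)+\Lambda s)$.*

*(iii) For each $\eta>0$ there are $r$ and $s_0>0$, depending only on $\eta$, such that in the NO case with $s\le s_0$, every $S$ has*
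$$\operatorname{cov}(S)\le 1-\frac2e+\frac{|S|}{eN}+\eta .$$

*Proof.* (i) Take the choice nodes of a satisfying labeling. If $y$ has label $a'$, an element at $y$ is covered through the index $i=z(a')$. The only relay at $y$ that can be reached is $(y,a')$.

(ii) Let $S_x=\{a:(x,a)\in S\}$, and suppose that $\delta N$ of these sets are nonempty. Then $\operatorname{cov}(S)\le r\delta$. Keep one label from each nonempty $S_x$. Let $\xi_{ya'}$ be the weight of the constraints at $y$ that map the kept label of their other endpoint to $a'$. Then
$$\sum_{y,a'}\xi_{ya'}=\delta N,\qquad \sum_{y,a'}\xi_{ya'}^2\le\sum_y\max_{a'}\xi_{ya'}\le sN .$$
Relay $(y,a')$ is reached with probability at least $1-e^{-\Lambda\xi_{ya'}}\ge\Lambda\xi_{ya'}-\Lambda^2\xi_{ya'}^2$. Summing gives $\operatorname{load}(S)\ge\delta-\Lambda s$.

(iii) This follows Feige's argument [8]. Put $\beta=|S|/N$. We may assume $\beta\le2$, since otherwise the bound exceeds 1. For a random element, consider the lists $\pi_{c_i}(S_{x_{c_i}})$. For any $K\ge1$, some $|S_{x_{c_i}}|$ exceeds $K$ with probability at most $2r/K$.

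The probability that two given lists intersect, and both come from sets of size at most $K$, is at most $K^2s$. To see this, give each $x$ a random label from $S_x$. Let each $y$ draw a constraint $c$ by weight and take the image of a fresh random label from $S_{x_c}$. Use arbitrary labels when a set is empty. The expected value of this labeling is at least the probability in question divided by $K^2$.

If the lists are pairwise disjoint, the probability over $z$ that the element is uncovered is at least $(1-1/r)^{\sum_i|S_{x_{c_i}}|}$. By Jensen's inequality,
$$1-\operatorname{cov}(S)\ge(1-1/r)^{r\beta}-2r/K-r^2K^2s .$$
Choose $r$, then $K$, then $s_0$, so that this is at least $e^{-\beta}-\eta$ for all $\beta\in[0,2]$. Finally, $e^{-\beta}\ge(2-\beta)/e$. ∎

### 4.2 The reduction

The parameters are integers $L,r\ge1$ and $Q\ge2$, rationals $q>1$ and $\eta\in(0,1)$, and integers $1=\tau_0\le\tau_1\le\dots\le\tau_L$. Set $\Lambda=\lceil L\tau_L/\eta\rceil$.

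**Items and budgets.** Item $j\in\{1,\dots,L\}$ has utility $u_j=q^{1-j}$ and budget $b_j=Q^jN$. Each item costs 2, and $\mathcal V(I)=2+\max_{j\in I}u_j$ for nonempty $I$. This valuation is monotone and submodular. Bundles of two or more items have negative utility, so competition is pure.

Put $D_j=1/u_j$, $D_0=0$ and $d_j=D_j-D_{j-1}$. The number $d_j$ will be the relative size of the audience at level $j$.

**The network.** Level $j$ contains $Q^j$ disjoint copies of the gadget. For each level $\ell$, each gadget copy at that level, and each element $\omega$, create $Z$ *gates*. A gate is a path $v_1\to\dots\to v_{2L}$ with edge probabilities 1, together with $M$ leaves. We call $v_{2j}$ its *port $j$*. The remaining edges are as follows.

- Each choice node of that copy that covers $\omega$ has an edge of probability 1 to port $\ell$.
- For every $j>\ell$, each relay of level $j$ has an edge of probability $\tau_{j-\ell}/(\Lambda b_j)$ to port $j$.
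- The node $v_{2L}$ has an edge of probability $d_\ell\,\mu(\omega)/(Q^\ell D_L)$ to each leaf.

Take $Z=\lceil BD_L/\eta\rceil$. Then take $M=\lceil n'D_L/\eta\rceil$, where $n'$ is the number of non-leaf nodes. The network is acyclic.

A *random gate of level $\ell$* is obtained by choosing a uniform gadget copy, an element $\omega\sim\mu$, and one of the $Z$ associated gates. Given an allocation, delete all its seeds that lie in gates, and define
$$W=\sum_{\ell=1}^L d_\ell\;\mathbb E[\text{utility of }v_{2L}\text{ in a random gate of level }\ell].$$

**Lemma 2.** *The maximum $W^*$ of $W$ over feasible allocations satisfies*
$$W^*\le \mathrm{OPT}\cdot\frac{D_L}{ZM}\le W^*+2\eta .$$

*Proof.* With no seeds in gates, the expected total utility of the leaves is exactly $WZM/D_L$. No edge leaves a gate, so seeds in gates affect at most $B$ gates, which have $BM$ leaves. Every utility is at most 1. Those leaves and the non-leaf nodes therefore contribute at most $BM+n'\le2\eta ZM/D_L$. ∎

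From now on, fix an allocation with no seeds in gates. Let $\beta_j$ be the expected number of relays of level $j$ that adopt an item, divided by $\Lambda b_j$. For a random gate of level $\ell\le j$, let $T_{\ell j}$ be the largest utility of an item offered to port $j$ directly by a gadget node, or 0 if there is none. Put $f_{\ell j}=\Pr[T_{\ell j}>0]$.

**Lemma 3.** *We have*
$$W\le\sum_{j=1}^L\sum_{\ell\le j}d_\ell\,\mathbb E[T_{\ell j}]\prod_{j'>j}(1-f_{\ell j'}),\tag{1}$$
$$1-e^{-\tau_{j-\ell}\beta_j}\le f_{\ell j}\le\tau_{j-\ell}\beta_j\qquad(\ell<j),\tag{2}$$
$$\Pr[T_{\ell j}\ge u_i]\le2\tau_{j-\ell}\,Q^{i-j}\qquad(\ell\le j,\ i<j).\tag{3}$$
*In the NO case, also*
$$f_{jj}\le r(\beta_j+\Lambda s).\tag{4}$$

*Proof.* Let $j$ be the largest index of a port that receives an offer from a gadget node. Choice nodes adopt at time 1 and relays by time 2, if at all. So port $j$ receives an offer by time 3. An item entering at an earlier port cannot reach it before time 4. Hence port $j$ adopts an item of utility at most $T_{\ell j}$, and $v_{2L}$ adopts the same item.

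The variable $T_{\ell\ell}$ depends only on the choice of gate. The variables $T_{\ell j}$ with $j>\ell$ depend on disjoint sets of edges, and their distributions do not depend on that choice. They are therefore all independent, which gives (1).

The events that different relays adopt are independent, since they depend on different incoming edges. If their probabilities at level $j$ are $p_1,p_2,\dots$, then
$$1-f_{\ell j}=\prod_t\Big(1-\frac{p_t\,\tau_{j-\ell}}{\Lambda b_j}\Big),$$
which gives (2).

A given node of level $j$ has a live route into port $j$ with probability at most $\tau_{j-\ell}/b_j$. For $\ell=j$, this is the bound on the measure covered by one choice node. For $\ell<j$, it is immediate for relays, and it holds for choice nodes because their probabilities to relays sum to $\Lambda$. The items of utility at least $u_i$ have at most $2Q^iN$ seeds in total. A union bound gives (3).

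For (4), apply Lemma 1(ii) to the seeded choice nodes of each copy at level $j$, and average. Their average load is at most $\beta_j$. ∎

**The YES case.** Give item $j$ to the set from Lemma 1(i) in every copy at level $j$. Then $\beta_j\le1/\Lambda$. Every gate of level $\ell$ is offered item $\ell$. By (2), some later port receives an offer with probability at most $L\tau_L/\Lambda\le\eta$. Thus
$$W^*\ge(1-\eta)\sum_\ell d_\ell u_\ell=(1-\eta)\big(1+(L-1)(1-1/q)\big).\tag{5}$$

It remains to bound $W$ in the NO case. We use two settings of the parameters.

### 4.3 Proof of Theorem 1(a) and (b)

Fix $L$, $q$ and $\eta<1/e$. Take $r$ and $s_0$ from Lemma 1(iii). Set
$$\tau_1=\dots=\tau_L=\tau:=\Big\lceil\frac{2r}{\eta}\ln\frac1\eta\Big\rceil,\qquad Q=\Big\lceil\frac{2\tau D_L}{\eta}\Big\rceil,\qquad s=\min\Big\{s_0,\frac{\eta}{2r\Lambda}\Big\}.$$
All of these are constants, so the reduction from (L1) takes polynomial time.

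For $\ell<j$, the probability $f_{\ell j}$ no longer depends on $\ell$. Call it $f_j$, and set $f_1=1$. Let $G_j=\prod_{j'>j}(1-f_{j'})$, so that $\sum_jf_jG_j=1$. By (3),
$$\mathbb E[T_{\ell j}]\le u_jf_{\ell j}+2\tau/Q\qquad(\ell\le j).$$

Item $j$ has on average at most $N$ seeds per copy at level $j$. Lemma 1(iii) thus gives $\Pr[T_{jj}=u_j]\le1-1/e+\eta$. Every smaller value of $T_{jj}$ is at most $u_j/q$. With $\chi=1-(1-1/q)(1/e-\eta)$, we obtain
$$\mathbb E[T_{jj}]\le u_j\min\{f_{jj},\chi\}+2\tau/Q .$$

If $\beta_j\le\eta/(2r)$, then $f_{jj}\le\eta$ by (4). Otherwise $f_j\ge1-\eta$ by (2). In both cases $\min\{f_{jj},\chi\}\le\chi f_j+\eta$. Substituting in (1), and using $u_jd_j\le1$,
$$W\le\sum_jG_j\Big(f_j\,u_j(D_{j-1}+\chi d_j)+\eta+\frac{2\tau D_L}{Q}\Big).$$
Here $u_j(D_{j-1}+\chi d_j)=1-(1-\chi)u_jd_j$ and $u_jd_j\ge1-1/q$. Therefore
$$W\le1-(1-1/q)^2/e+(2L+1)\eta .$$

Since $\eta$ can be arbitrarily small, Lemma 2 and (5) show that every constant ratio above
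$$\frac{1-(1-1/q)^2/e}{1+(L-1)(1-1/q)}\tag{6}$$
is NP-hard on instances with $L$ items and $R=q^{L-1}$.

For (a), take $L=m$ and let $q$ grow, so that (6) tends to $(1-1/e)/m$. For (b), let $L$ grow and choose rational $q$ with $q^{L-1}$ tending to $R_0$ from below. Then (6) tends to $1/(1+\ln R_0)$. ∎

### 4.4 Proof of Theorem 1(c) and (d)

Now the budget ratio $Q$ must be independent of $L$. Good items can then be placed profitably on later levels. We compensate by letting blocking grow with the distance between levels. Set
$$r=1,\quad q=2,\quad Q=8,\quad\eta=\tfrac12,\quad\tau_t=\max\{1,t\},\quad s\le\frac1{2L^4}.$$
Then $\Lambda=2L^2$ and $\Lambda s\le L^{-2}$.

Let $\delta_j=\min\{1,\beta_j+L^{-2}\}$, and define the integer $k_j\ge0$ by $8^{-k_j-1}<\delta_j\le8^{-k_j}$. By (2) and (4), $f_{\ell j}\le\tau_{j-\ell}\delta_j$ for all $\ell\le j$. Use this for utilities up to $2^{k_j}u_j$, and use (3) for larger ones:
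$$\mathbb E[T_{\ell j}]\le\tau_{j-\ell}u_j\Big(2^{k_j}8^{-k_j}+2\sum_{t>k_j}2^t8^{-t}\Big)\le2\tau_{j-\ell}\,u_j\,4^{-k_j}.$$
Also $\sum_{\ell\le j}d_\ell u_j\tau_{j-\ell}\le\sum_{t\ge0}2^{-t}\tau_t=3$. Hence (1) and (2) give
$$W\le6\sum_j4^{-k_j}\exp\Big(-\sum_{j'>j}(j'-j)\beta_{j'}\Big).\tag{7}$$

A level with $\beta_j\le L^{-2}$ has $4^{-k_j}\le(16/L^2)^{2/3}$. Such levels contribute at most 7 in total to the sum in (7).

Group the other levels by the value $k=k_j$. In group $k$, every level has $\beta_j\ge\delta_j/2>8^{-k}/16$. Suppose a level is followed by $t$ levels of its group. Their distances from it sum to at least $t^2/2$, so its exponential factor is at most $\exp(-t^28^{-k}/32)$. Group $k$ therefore contributes at most
$$4^{-k}\sum_{t\ge0}e^{-t^28^{-k}/32}\le4^{-k}\big(1+\sqrt{8\pi}\,8^{k/2}\big)\le7\cdot2^{-k/2}.$$
These bounds sum to less than 24, so $W\le186$. In the YES case, (5) gives $W^*\ge L/4$. By Lemma 2, an algorithm with ratio $750/L$ distinguishes the two cases.

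For (c), use (L2) with exponent 5 and $L=\lceil\log_2\nu\rceil$. The condition on $s$ holds for large $\nu$. Since $r=1$, there is only one map $z$, and $8^L$ is polynomial in $\nu$. So the instance has size $\nu^{O(1)}$, and $L=\Omega(\ln n)$.

For (d), use (L1) and the largest $L$ with $\sum_{j\le L}8^j\le m$. Replace item $j$ by $8^j$ items of utility $u_j$ and budget $N$. Add items of utility $u_L$ and budget $N$ until there are $m$, and compute $Z$ from the new total budget. The YES allocation uses one item per gadget copy. The NO analysis uses budgets only through (3), which concerns utilities above $u_L$ and so still holds. Since $L=\Omega(\ln m)$, the claim follows. ∎

### 4.5 Prior allocations

A prior allocation raises the unavoidable loss from logarithmic to linear in $R$. As in [3], we make the free item stop a blocking item so that a valuable item can be adopted later. Our gadget is arranged so that nearly all users receive $u_{\max}$ in one case and about $u_{\min}$ in the other.

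**Theorem 2.** *Consider instances with four items, three of which have a prior allocation, with no noise and all edge probabilities 1. For every $\epsilon>0$, it is NP-hard to achieve ratio $1/R+\epsilon$, for each fixed rational $R>1$. If $R$ is unrestricted, it is NP-hard to achieve ratio $n^{-1+\epsilon}$.*

*Proof.* We reduce from deciding whether $k$ sets of a given family cover a universe. We may assume that every element lies in some set and that there are at least $k$ sets.

**Utilities.** Items $i_1,i_2,i_3,i_4$ have utilities $1,\ 1+\eta,\ 1+2\eta,\ R$, where $\eta>0$ and $1+2\eta<R$. The pairs $\{i_1,i_3\}$, $\{i_2,i_3\}$ and $\{i_2,i_4\}$ *conflict*. The utility of a nonempty bundle is that of its best item, minus $2R$ for each conflicting pair in it. This function is submodular. Pricing every item at $4R$ makes the corresponding valuation monotone. We have $u_{\min}=1$ and $u_{\max}=R$.

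**Network and seeds.** Each set has a node, with edges to the nodes of its elements. Each element node also has a private in-neighbor, seeded with $i_2$. There are $K$ *collectors*, each seeded with $i_1$, and every element node has an edge to every collector. Finally, there is a path $o_1\to o_2\to o_3$, where $o_1$ is seeded with $i_4$ and $o_3$ has an edge to every collector. The free item is $i_3$, with budget $k$. Let $n_0$ be the number of non-collectors.

If a cover exists, seed its sets. Every element node adopts $i_3$ at time 2. The collectors refuse $i_3$ at time 3 and add $i_4$ at time 4. The welfare is at least $RK$.

Suppose no cover exists. Under any allocation, there is an element such that $i_3$ is given neither to its node nor to any of its in-neighbors, since otherwise the seeds would yield a cover. That node adopts $i_2$ at time 2. Every collector not seeded with $i_3$ holds $\{i_1,i_2\}$ at time 3 and then refuses $i_4$. The welfare is at most $(1+\eta)K+2Rn_0$.

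The ratio between the two bounds is $(1+\eta)/R+2n_0/K$. For the first claim, take $\eta$ small and $K=\lceil n_0/\eta\rceil$. For the second, take $\eta=1$ and $R=K=n_0^{\lceil2/\epsilon\rceil}$, which makes the ratio $O(n^{-1+\epsilon/2})$. ∎

## 5. Approximation Algorithms

Our algorithm takes a prefix of the greedy seed order and packs the items into one bundle per seed. Blocking then does limited harm, because each user does at least as well as the nearest seed does initially. The next lemma states this. It refines Lemmas 1 and 2 of [3].

**Lemma 4.** *Suppose each $s\in S$ is allocated a bundle $I_s$, possibly empty, and no other node is allocated anything. Fix an edge world. Let $v$ be reachable from $S$, and let $s\in S$ have the shortest live path to $v$. Let $J$ be the union of the bundles of the nodes of $S$ that reach $v$. Then the expected final utility of $v$, over the noise, lies between $g(I_s)$ and $g(J)$.*

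*Proof.* The node $v$ can adopt only items of $J$, which gives the upper bound.

Let $s=v_0,\dots,v_d=v$ be a shortest live path. Each $v_t$ is at distance exactly $t$ from $S$, so it knows no item before time $t+1$. For $t\ge1$, it then learns of the whole bundle that $v_{t-1}$ adopted at time $t$, and it is free to adopt that bundle. By induction, the utility of $v$ at time $d+1$ is at least $\max_{T\subseteq I_s}\mathcal U(T)$. Utility never decreases afterwards. The choice of $s$ does not depend on the noise, so we may take expectations. ∎

**Open pairs and cells.** A pair $(w,v)$ of an edge world and a node is *open* if $S^P$ does not reach $v$ in $w$. The *mass* of a set of pairs is the expected number of nodes $v$ for which $(w,v)$ lies in the set.

For $s\in S\subseteq V$, the *cell size* $c(S,s)$ is the mass of the open pairs reached by $S$ whose nearest node in $S$ is $s$. Ties are broken by a fixed order. The sum $A(S)=\sum_{s\in S}c(S,s)$ is the mass of the open pairs reached by $S$, which is a coverage function.

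For an allocation $\mathcal S$ of $I_2$, let $J(w,v)$ be the set of items of $I_2$ that have a seed reaching $v$ in $w$. Define
$$\Phi(\mathcal S)=\mathbb E_w\sum_{v:\,(w,v)\text{ open}}g(J(w,v)).$$
If $\mathcal S$ gives the bundles $(I_s)_{s\in S}$, then Lemma 4 yields
$$u_{\min}\sigma(S^P)+\sum_{s\in S}c(S,s)\,g(I_s)\;\le\;\rho(\mathcal S\cup\mathcal S^P)\;\le\;u_{\max}\sigma(S^P)+\Phi(\mathcal S).\tag{8}$$
For open pairs, apply the lemma to $S\cup S^P$. For the other pairs, apply it to the set of nodes with nonempty bundles.

Put $\hat g=g(I_2)$. Giving all of $I_2$ to one node shows that $\hat g\le\mathrm{OPT}$.

### 5.1 PackGRD Algorithm

For real $k>0$, define the configuration LP
$$h(k)=\max\Big\{\sum_{I\subseteq I_2}\lambda_Ig(I)\;:\;\lambda\ge0,\ \ \sum_I\lambda_I\le1,\ \ \sum_{I\ni i}\lambda_I\le\frac{b_i}{k}\ \ \forall i\in I_2\Big\}.$$
For integer $k$, it bounds the average value of any $k$ bundles that respect the budgets. The function $h$ is nonincreasing, and $h(k)=\hat g$ for $k\le b_{\min}$. Scaling a solution shows that $h(k)\ge(\kappa/k)h(\kappa)$ for $\kappa\le k$. A demand query separates the dual, so the ellipsoid method finds an optimal solution of polynomial support in polynomial time.

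**Algorithm 1: PackGRD**

1. Sample edge worlds, and compute all masses below with respect to the sample.
2. Order all nodes greedily by marginal gain in $A$. Let $S_k$ be the first $k$ nodes, and let $A_k=A(S_k)$.
3. Choose $k\in\{1,\dots,n\}$ to maximize $A_k\,h(k)$.
4. Round the LP solution for $h(k)$ to $k$ bundles, using Lemma 7.
5. Give the bundle with the $j$-th largest value of $g$ to the node of $S_k$ with the $j$-th largest cell.

Write
$$\Psi=\frac{\max_kA_k\,h(k)}{1-1/e}.$$
The next two lemmas hold for every distribution of edge worlds, and in particular for the sample.

**Lemma 5.** *Let $\mathcal S$ be a feasible allocation. For $t>0$, let $F(t)$ be the mass of the open pairs with $g(J(w,v))\ge t$. Then $tF(t)\le\Psi$.*

*Proof.* Write $F=F(t)$ and assume $F>0$. Then $t\le\hat g=h(1)$. Put $A_0=0$ and $A_j=A_n$ for $j>n$. Note that $A_n\ge F$.

Consider any $j$ with $A_j<F$. Among the pairs counted by $F$, those not reached by $S_j$ have mass at least $F-A_j$. By the greedy rule, no single node reaches more than $A_{j+1}-A_j$ of this mass. In particular $A_{j+1}>A_j$.

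Draw one of these pairs in proportion to mass, and let $\lambda$ be the distribution of its bundle $J(w,v)$. Every bundle in the support has value at least $t$. Item $i$ has at most $b_i$ seeds, so it appears with probability at most $b_i/\kappa_j$, where
$$\kappa_j=\frac{F-A_j}{A_{j+1}-A_j}.$$
Hence $h(\kappa_j)\ge t$.

Let $\kappa$ be the maximum of 1 and all these $\kappa_j$. Then $h(\kappa)\ge t$, and $A_{j+1}-A_j\ge(F-A_j)/\kappa$ for every $j\ge0$. By induction,
$$A_k\ge F\big(1-(1-1/\kappa)^k\big).$$

Let $k$ be an integer nearest to $\kappa$. We show that $A_kh(k)\ge(1-1/e)tF$. This suffices even if $k>n$, because then $A_nh(n)\ge A_kh(k)$. We use the inequality $1-1/\kappa\le\exp(-1/(\kappa-\frac12))$, which follows from the convexity of $1/x$ on $(\kappa-1,\kappa]$.

If $k\le\kappa$, then $h(k)\ge t$. Also $(1-1/\kappa)^k\le1/e$, because $\kappa-\frac12\le k$. The claim follows.

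If $k>\kappa$, then $k\ge2$ and $h(k)\ge t\kappa/k$. So
$$\frac{A_kh(k)}{tF}\ge\frac\kappa k\big(1-(1-1/\kappa)^k\big)=\frac1k\sum_{j=0}^{k-1}(1-1/\kappa)^j .$$
The right side increases with $\kappa$, so it is enough to treat $\kappa=k-\frac12$. For $k=2$ and $k=3$ it equals $2/3$ and $49/75$, both above $1-1/e$. For $k\ge4$, use $(1-1/\kappa)^k\le e^{-k/(k-1)}\le(1-1/k)/e$. The right side is then at least
$$\Big(1-\frac1{2k}\Big)\Big(1-\frac1e+\frac1{ek}\Big)=1-\frac1e+\frac{(3-e)k-1}{2ek^2}>1-\frac1e .\qquad∎$$

**Lemma 6.** *Every feasible allocation satisfies $\Phi(\mathcal S)\le(1+\ln\Delta)\Psi$.*

*Proof.* We may assume $\hat g>0$. Let $F_0$ be the mass of the open pairs with $J(w,v)\ne\emptyset$. We first show that $\hat gF_0\le\Delta\Psi$, treating each term in the definition of $\Delta$.

- If $R<\infty$, then $F_0=F(u_{\min})$. Lemma 5 gives $\hat gF_0\le u_{\max}\Psi/u_{\min}=R\Psi$.
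- We have $F_0\le A_n\le nA_1$ and $h(1)=\hat g$. So $\hat gF_0\le n\Psi$.
- The allocation has at most $B$ seeds. Some set of at most $b_{\min}$ of them reaches open mass at least $F_0b_{\min}/B$. The greedy guarantee [14] gives $A_{b_{\min}}\ge(1-1/e)F_0b_{\min}/B$. Since $h(b_{\min})=\hat g$, we get $\hat gF_0\le(B/b_{\min})\Psi$.

Now $F(t)\le\min\{F_0,\Psi/t\}$ for all $t>0$, and hence
$$\Phi(\mathcal S)=\int_0^{\hat g}F(t)\,dt\le\frac{\hat g}{\Delta}F_0+\int_{\hat g/\Delta}^{\hat g}\frac\Psi t\,dt\le(1+\ln\Delta)\Psi .\qquad∎$$

The rounding step is standard [7, 9, 17]. We include a proof because $\mathcal U$ is random and need not be monotone. Let
$$\gamma=1-\frac{e^{-b}\,b^{b}}{b!},\qquad\text{where }b=b_{\min}.$$
This equals $1-1/e$ at $b=1$ and increases to 1 with $b$.

**Lemma 7.** *For any integer $1\le k\le n$, we can find $k$ bundles that respect the budgets and, with probability at least $1-\delta$, have average value at least $(\gamma-\epsilon)h(k)$. The running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

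*Proof.* Draw $k$ bundles independently from an optimal $\lambda$, putting any leftover probability on $\emptyset$. The number $X_i$ of bundles containing $i$ is binomial, with mean at most $b_i$. If $X_i>b_i$, keep $i$ in a uniformly random $b_i$ of those bundles and delete it from the rest.

Condition on one drawn bundle being $I$. An item $i\in I$ survives in it with probability $\mathbb E[\min\{X_i,b_i\}]/\mathbb E[X_i]$. A binomial variable is dominated in convex order by the Poisson variable of the same mean. Moreover, $x\mapsto\mathbb E[\min\{\mathrm{Po}(x),b_i\}]$ is concave and vanishes at 0. The survival probability is therefore at least
$$\frac{\mathbb E[\min\{\mathrm{Po}(b_i),b_i\}]}{b_i}=1-\frac{e^{-b_i}b_i^{b_i}}{b_i!}\ge\gamma .$$

Fix the noise, and let $T$ maximize $\mathcal U$ over the subsets of $I$. Order $T$, and let $a_i$ be the marginal utility of $i$ over its predecessors. Submodularity and the optimality of $T$ give $a_i\ge\mathcal U(T)-\mathcal U(T\setminus\{i\})\ge0$. Submodularity also gives $\mathcal U(T')\ge\sum_{i\in T'}a_i$ for every $T'\subseteq T$. So the surviving part of $T$ has expected utility at least $\gamma\,\mathcal U(T)$. Averaging over the noise, the pruned bundle has expected value at least $\gamma g(I)$.

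The average value of the $k$ pruned bundles thus has expectation at least $\gamma h(k)$, and it never exceeds $h(k)$. So it is at least $(\gamma-\epsilon)h(k)$ with probability at least $\epsilon$. Keep the best of $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ trials. ∎

**Theorem 3.** *Assume value and demand queries to $g$, and let*
$$\alpha=\frac{(1-1/e)\,\gamma}{1+\ln\Delta}>\frac{0.399}{1+\ln\Delta}.$$
*With probability at least $1-\delta$, PackGRD achieves ratio $\alpha-\epsilon$ on fresh instances, and ratio $\min\{1/R,\alpha\}-\epsilon$ on all instances. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Let $\theta=\alpha$ for a fresh instance and $\theta=\min\{1/R,\alpha\}$ otherwise. We may assume $\epsilon<\theta$. Fix an optimal allocation $\mathcal S^*$.

Sample $O(n^4\epsilon^{-2}(n+\log(1/\delta)))$ edge worlds, and mark sample quantities with a tilde. There are at most $n2^n$ cells. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
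$$|\tilde c(S,s)-c(S,s)|\le\epsilon/n\quad\text{for all }s\in S\subseteq V,\qquad|\tilde\Phi(\mathcal S^*)-\Phi(\mathcal S^*)|\le\epsilon\hat g .$$
Apply Lemma 7 with failure probability $\delta/2$.

Step 5 matches cells and bundles in the same order, so it does at least as well as a uniformly random matching. Together with Lemmas 6 and 7, this gives
$$\sum_{s\in S_k}\tilde c(S_k,s)\,g(I_s)\ge(\gamma-\epsilon)\,\tilde A_k\,h(k)\ge(\alpha-\epsilon)\,\tilde\Phi(\mathcal S^*).$$
By the two sides of (8), the welfare of the output is at least
$$\begin{aligned}u_{\min}\sigma(S^P)+(\alpha-\epsilon)\Phi(\mathcal S^*)-2\epsilon\hat g&\ge(\theta-\epsilon)\big(u_{\max}\sigma(S^P)+\Phi(\mathcal S^*)\big)-2\epsilon\hat g\\&\ge(\theta-3\epsilon)\,\mathrm{OPT}.\end{aligned}$$
Replace $\epsilon$ by $\epsilon/3$. ∎

Under noiseless pure competition, $h(k)$ is attained by the $k$ best available copies of items, one per bundle. Then $\gamma$ can be replaced by 1. On fresh instances of this class, the best ratio in terms of $R$ therefore lies between $(1-1/e)/(1+\ln R)$ and $1/(1+\ln R)$.

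### 5.2 The threshold with a prior allocation

**Corollary 1.** *Assume value and demand queries to $g$. For every fixed $\epsilon>0$, CWelMax with $R\ge8$ has a randomized polynomial-time $(1-\epsilon)/R$-approximation. For every fixed rational $R\ge8$, achieving $(1+\epsilon)/R$ is NP-hard.*

*Proof.* The hardness is Theorem 2. For $R\ge8$ we have $(1-1/e)^2R\ge1+\ln R$, so $\alpha\ge1/R$. If $R\le n/\epsilon$, apply Theorem 3 with accuracy $\epsilon/R$.

Otherwise, give all of $I_2$ to one node. The resulting welfare $\rho$ is at least $\hat g$, and by (8) it is also at least $u_{\min}\sigma(S^P)$. Since $\Phi\le n\hat g$, the upper bound in (8) gives
$$\mathrm{OPT}/R\le u_{\min}\sigma(S^P)+n\hat g/R\le(1+\epsilon)\rho .\qquad∎$$

## 6. Conclusions and Future Work

A prior allocation changes the approximability of CWelMax exponentially. Under the query access of §3, and assuming NP ⊄ BPP, the best ratio is $\Theta(1/(1+\ln R))$ for fresh campaigns and $1/R$ in general for $R\ge8$. For fresh campaigns, unequal budgets have a similar effect on the dependence on $m$: the threshold falls from $\Theta(1/\ln m)$ to $(1-1/e)/m$.

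We have not determined the leading constants in the logarithmic bounds, nor the threshold with a prior allocation for $1<R<8$. We also do not know whether, in the presence of noise, demand queries to $g$ can be replaced by queries to $\mathcal V$ and samples of the noise. Finally, our results are theoretical. PackGRD runs in polynomial time, but we have not evaluated it experimentally, and a version that scales like the algorithms of [3] remains to be designed.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. Maximizing welfare in social networks under a utility driven influence diffusion model. *SIGMOD*, 2019.

[3] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. Maximizing social welfare in a competitive diffusion model. *PVLDB*, 14(4):613–625. arXiv:2012.03354, 2020.

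[4] A. Borodin, M. Braverman, B. Lucier, and J. Oren. Truthful mechanisms for competing submodular processes. arXiv:1202.2097, 2012.

[5] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour. Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.*, 38(4):1464–1483, 2008.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. Numbering follows arXiv:1305.1979.

[7] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. *SODA*, 2006.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 39(1), 2009.

[10] V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. ECCC report TR15-155, 2015.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

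[12] K. Lakhotia and D. Kempe. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185, 2019.

[13] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14, 1978.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[16] G. Tong, R. Wang, and Z. Dong. On multi-cascade influence maximization: Model, hardness and algorithmic framework. arXiv:1912.00272, 2019.

[17] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.
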